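\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf A single Lyapunov function for strong iISS of regularized
non-overshooting quasi-continuous sliding mode control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}

\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
Ruderman and Efimov showed that a double integrator under their regularized
quasi-continuous sliding mode control is strongly iISS, if the gain $\gamma$ is
large enough and the disturbance bound $D$ is sufficiently small for the chosen
regularization parameter $\mu$. This paper gives a short self-contained proof,
with one explicit Lyapunov function and no partition of the state space. The
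proof needs only $\gamma>6D$, is valid for every $\mu>0$, and covers both of
their regularization schemes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sliding mode feedback rejects bounded matched disturbances by switching, and the
resulting chattering is a well-known obstacle to its use, see e.g.
\cite{shtessel2014}. Quasi-continuous algorithms \cite{levant2005} confine the
discontinuity to the equilibrium. A non-overshooting controller of this type was
designed for second-order systems by Ruderman and Efimov \cite{RE1}. In
\cite{RE2} they removed its discontinuity by two regularization schemes, the
second of which follows \cite{ruderman2021}. Their main theorem states that,
with the first scheme and a large enough gain, the closed loop is strongly
integral input-to-state stable (strongly iISS) in the sense of
\cite{chaillet2014}. Its proof, the only one we are aware of, joins a Lyapunov
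function for a neighborhood of the origin with another one for the outer region.
A third function and the invariance principle give the iISS part.

A classical way to obtain a strict Lyapunov function for a damped oscillator is
to add a position--velocity cross term to its energy, cf. \cite{haraux1988}. For
scalar equations with power-law damping, Abdelli and Haraux
\cite{abdelli2013,abdelli2018} use the terms $|x_1|^{a}x_1x_2$ together with
Young's inequality. The term $\sqrt{|x_1|}\,\mathrm{sign}(x_1)x_2$ is used in
\cite{RE1}, and a variant of it in \cite{RE2}. It is also known, from Chaillet,
Angeli and Ito \cite{chaillet2014}, that one Lyapunov function with a
dissipation rate of class $\mathcal{K}$ is enough for strong iISS.

The present work relies on these ideas. Its contribution is a cross term which
behaves as $|x_1|x_1x_2$ for small $x_1$ and as the term of \cite{RE1} for large
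$x_1$, and whose derivative admits one estimate on the whole plane. The theorem
of \cite{RE2} follows from this estimate, under weaker assumptions. Section
\ref{sec:prelim} recalls the stability notions and a standard comparison
argument. Section \ref{sec:main} contains the proof, which is compared with the
original one in section \ref{sec:comp}. Conclusions are drawn in section
\ref{sec:concl}.

\subsection*{Problem statement}

We study the closed-loop system
\begin{equation}
\dot{x}_1=x_2,\qquad
\dot{x}_2=-\frac{\gamma x_1+|x_2|x_2}{M(x_1)}+d,
\label{eq:loop}
\end{equation}
with a gain $\gamma>0$, a disturbance $d$, and a locally Lipschitz function $M$
such that, for some $\mu>0$,
\begin{equation}
\max\{\mu,|s|\}\le M(s)\le\mu+|s|\quad\forall s\in\mathbb{R}.
\label{eq:M}
\end{equation}
The two bounds in \eqref{eq:M} are the two schemes of \cite{RE2}. Theorem~3 of
\cite{RE2} concerns $M(s)=\max\{\mu,|s|\}$. It asserts strong iISS with the
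disturbance bound $D$, provided that
\begin{equation}
\gamma>\max\bigl\{4,\;2D+4\sqrt{2}D^{1.5}\bigr\}
\label{eq:oldgain}
\end{equation}
and $D$ is sufficiently small for the given $\mu$.

Condition \eqref{eq:oldgain} implies $\gamma>6D$. Indeed, $6D<4$ if
$D\le\frac12$, and $4\sqrt{2}D^{1.5}\ge4D$ if $D\ge\frac12$. It is therefore
enough to prove the assertion under the sole condition $\gamma>6D$.

\subsection*{Notation}
\begin{itemize}
\item $\mathbb{R}_+=[0,\infty)$, and $\|\cdot\|$ is the Euclidean norm.
\item Inputs are measurable essentially bounded functions
$d:\mathbb{R}_+\to\mathbb{R}$. The essential suprema of $|d|$ on $[0,t)$ and on
$\mathbb{R}_+$ are written $\|d\|_{[0,t)}$ and $\|d\|_\infty$.
\item $\mathcal{K}$ consists of the continuous strictly increasing functions
$\mathbb{R}_+\to\mathbb{R}_+$ vanishing at zero, and $\mathcal{K}_\infty$ of the
unbounded ones among them. $\mathcal{KL}$ consists of the continuous functions
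$\beta(s,t)$ that are of class $\mathcal{K}$ in $s$ and decrease to zero in $t$.
\item Young's inequality is used in the form
\begin{equation}
3ab^2\le a^3+2b^3,\qquad a,b\in\mathbb{R}_+.
\label{eq:young}
\end{equation}
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Let $f:\mathbb{R}^{n}\times\mathbb{R}\to\mathbb{R}^n$ be locally Lipschitz with
$f(0,0)=0$, and let $x(t)$ denote the solution of
\begin{equation}
\dot{x}=f(x,d),\qquad x(0)=x_0.
\label{eq:sys}
\end{equation}
The following notions \cite{sontag2008,chaillet2014} are those used in
\cite{RE2}.

\begin{defin}
System \eqref{eq:sys} is \emph{iISS} if, for some
$\alpha\in\mathcal{K}_\infty$, $\beta\in\mathcal{KL}$, $\chi\in\mathcal{K}$, and
for all $x_0$, $d$ and $t\ge0$,
\[
\alpha(\|x(t)\|)\le\beta(\|x_0\|,t)+\int_0^t\chi(|d(s)|)\,ds .
\]
\end{defin}

\begin{defin}
System \eqref{eq:sys} is \emph{strongly iISS with the bound} $D>0$ if it is iISS
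and, for some $\beta\in\mathcal{KL}$, $\eta\in\mathcal{K}$, the input-to-state
stability (ISS) estimate
\[
\|x(t)\|\le\beta(\|x_0\|,t)+\eta(\|d\|_{[0,t)})
\]
holds for all $x_0$, $t\ge0$ and $\|d\|_\infty\le D$.
\end{defin}

We use a variant of the dissipation criterion of \cite{chaillet2014}. Its
routine proof is included for completeness.

\begin{prop}
\label{prop:crit}
Let $V:\mathbb{R}^n\to\mathbb{R}_+$ be continuously differentiable outside the
origin, with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ for some
$\alpha_1,\alpha_2\in\mathcal{K}_\infty$. Suppose that, for all $x\ne0$ and
$d\in\mathbb{R}$,
\begin{equation}
\frac{\partial V(x)}{\partial x}f(x,d)\le k(x)\bigl(|d|-\phi(V(x))\bigr),
\label{eq:crit}
\end{equation}
where $\phi\in\mathcal{K}$ is locally Lipschitz and $k_1\le k(x)\le k_2$ with
constants $k_1,k_2>0$. Then \eqref{eq:sys} is strongly iISS with any bound
$D<\sup\phi$.
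\end{prop}

\begin{proof}
The solution $b(s,t)$ of $\dot b=-k_1\phi(b)$, $b(s,0)=s$, is a
$\mathcal{KL}$ function. Put $V_0=V(x_0)$. By \eqref{eq:crit},
$\dot V\le k_2|d|-k_1\phi(V)$ almost everywhere on $\{t:x(t)\neq0\}$. Hence
\begin{equation}
V(x(t))\le b(V_0,t)+k_2\int_0^t|d(s)|\,ds .
\label{eq:iiss}
\end{equation}
Indeed, the left side minus the right side is zero at $t=0$, and it cannot
increase while it is positive, since then $\phi(V)>\phi(b)$. Thus the solutions
exist for all $t\ge0$, and the system is iISS.

Now let $\|d\|_\infty\le D$, and fix $\theta\in(0,1)$ with $D<\theta\sup\phi$.
Given $t$, put $c=\phi^{-1}(\|d\|_{[0,t)}/\theta)$. At almost every instant of
$[0,t]$ where $V>c$ we have $|d|\le\theta\phi(V)$, and so
$\dot V\le-(1-\theta)k_1\phi(V)$. The same comparison gives
\begin{equation}
V(x(t))\le b\bigl(V_0,(1-\theta)t\bigr)
+\phi^{-1}\bigl(\|d\|_{[0,t)}/\theta\bigr).
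\label{eq:iss}
\end{equation}
The ISS estimate follows, because
$\alpha_1^{-1}(b+c)\le\alpha_1^{-1}(2b)+\alpha_1^{-1}(2c)$ and only the values
of $\eta$ on $[0,D]$ matter.
\end{proof}

\section{Main results}
\label{sec:main}

The linear change of variables
\begin{equation}
y_1=\frac{x_1}{\mu},\quad y_2=\frac{x_2}{\sqrt{\gamma\mu}},\quad
w=\frac{d}{\gamma},\quad \tau=\sqrt{\frac{\gamma}{\mu}}\,t
\label{eq:scale}
\end{equation}
brings \eqref{eq:loop} to the form
\begin{equation}
\dot y_1=y_2,\qquad \dot y_2=-\frac{y_1+|y_2|y_2}{m(y_1)}+w,
\label{eq:norm}
\end{equation}
where the dot now refers to $\tau$, and $m(s)=M(\mu s)/\mu$ satisfies
$\max\{1,|s|\}\le m(s)\le1+|s|$.

\subsection{Lyapunov function candidate}

Set
\[
q=1+|y_1|,\quad \rho=\frac{|y_1|}{\sqrt{q}},\quad N=\max\{\rho,|y_2|\}.
\]
We take three times the energy of \eqref{eq:norm} and add a cross term:
\begin{gather}
W(y)=3z(y_1)+\frac32y_2^2+g(y_1)y_2,\label{eq:W}\\
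z(y_1)=\int_0^{y_1}\frac{s\,ds}{m(s)},\qquad
g(y_1)=\frac{|y_1|y_1}{(1+|y_1|)^{3/2}}.\nonumber
\end{gather}
This function is continuously differentiable. Clearly $|g|\le\rho$, and
differentiation gives $qg'=2\rho-\frac32|g|\ge0$. Since $m=m(y_1)\le q$, the
cross term has the two properties on which the proof rests:
\begin{equation}
y_1g=\rho^3,\qquad mg'+|g|\le2\rho .
\label{eq:g}
\end{equation}

For $s$ between $0$ and $y_1$ we have
\[
\frac{|s|}{q}\le\frac{|s|}{m(s)}\le\min\{1,|y_1|\}\le\frac{2|y_1|}{q},
\]
so that $\frac12\rho^2\le z\le2\rho^2$. Together with
$|gy_2|\le\frac12(\rho^2+y_2^2)$, this yields
\begin{equation}
N^2\le W\le9N^2 .
\label{eq:size}
\end{equation}

\subsection{Estimate of time derivative}

Differentiate \eqref{eq:W} along \eqref{eq:norm}. The terms $\pm3y_1y_2/m$
cancel, and we are left with
\[
\dot W=-\frac{Q}{m}+(3y_2+g)w,
\]
where
\begin{align*}
Q&=3|y_2|^3+y_1g-mg'y_2^2+g|y_2|y_2\\
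&\ge3|y_2|^3+\rho^3-2\rho y_2^2\\
&\ge|y_2|^3+\tfrac{19}{27}\rho^3\;\ge\;\tfrac23N^3 .
\end{align*}
The first inequality is \eqref{eq:g}, and the second is \eqref{eq:young} with
$a=\frac23\rho$, $b=|y_2|$. Further, $|3y_2+g|\le4N$, and $m\le q\le2+N^2$
because $\rho^2\ge|y_1|-1$. Consequently, for all $y\in\mathbb{R}^2$ and
$w\in\mathbb{R}$,
\begin{equation}
\dot W\le4N\left(|w|-\frac16\,\frac{N^2}{2+N^2}\right).
\label{eq:key}
\end{equation}

\subsection{Strong iISS for (\ref{eq:loop})}

\begin{theorem}
\label{thm:main}
Let $\mu>0$, $D>0$ and $\gamma>6D$, and let $M$ be a locally Lipschitz function
satisfying \eqref{eq:M}. Then the system \eqref{eq:loop} is strongly iISS with
the bound $D$. In particular, this holds for $M(s)=\max\{\mu,|s|\}$ under the
condition \eqref{eq:oldgain}.
\end{theorem}

\begin{proof}
Let $V=\sqrt{W}$, so that $N\le V\le3N$ by \eqref{eq:size}. We have
\begin{equation}
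\rho\le|y_1|=\frac{|y_1|}{q}+\frac{y_1^2}{q}\le\rho+\rho^2 .
\label{eq:rho}
\end{equation}
Hence $V\le3\|y\|$ and $\|y\|\le2V+V^2$, which provides $\alpha_2$ and
$\alpha_1$. For $y\ne0$, divide \eqref{eq:key} by $2V$ and use $N\ge V/3$:
\[
\dot V\le\frac{2N}{V}\bigl(|w|-\phi(V)\bigr),\qquad
\phi(v)=\frac16\,\frac{v^2}{18+v^2}.
\]
Here $\frac23\le2N/V\le2$ and $\sup\phi=\frac16>D/\gamma$. By Proposition
\ref{prop:crit}, the system \eqref{eq:norm} is strongly iISS with the bound
$D/\gamma$. Undoing the scaling \eqref{eq:scale} proves the claim.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} includes the alternative regularization $M(s)=\mu+|s|$,
for which the analysis is omitted in \cite{RE2}.
\end{rem}

\begin{rem}
The factor $6$ is not claimed to be optimal, but it cannot be lowered below $1$.
For $M(s)=\max\{\mu,|s|\}$ and $d\equiv\gamma$, every point $(x_1,0)$ with
$x_1\ge\mu$ is an equilibrium, so the ISS estimate fails when $D\ge\gamma$.
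\end{rem}

\subsection{Residual control error}

Under the assumptions of Theorem \ref{thm:main}, let $\|d\|_\infty\le D$.
Letting the time tend to infinity in \eqref{eq:iss}, and then $\theta\to1$, we
get $\limsup V\le r=\phi^{-1}(D/\gamma)$. By \eqref{eq:rho},
\[
\limsup_{t\to\infty}|x_1(t)|\le\mu(r+r^2),\qquad
r=\sqrt{\frac{108D}{\gamma-6D}} .
\]
For small $D/\gamma$ this bound is of the order $\mu\sqrt{D/\gamma}$, which is
the value derived in \cite{RE2} from a linearized model with a resonant harmonic
input. The constant here is larger, but the bound holds for the nonlinear system
and for every disturbance with $\|d\|_\infty\le D$.

\section{Comparison of proofs}
\label{sec:comp}

In the present notation, the cross term of \cite{RE2} is a multiple of
$\sqrt{z(y_1)}\,\mathrm{sign}(y_1)y_2$. It is linear in $y_1$ near zero. Its
derivative therefore contains a positive multiple of $y_2^2$, which the cubic
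dissipation $|y_2|^3$ cannot dominate near the origin. To compensate for it,
\cite{RE2} constructs a second, local function from a quartic term and the
powers $1$, $1.5$ and $3.5$ of the local energy. The regions $|x_1|<\mu$ and
$|x_1|\ge\mu$ are estimated separately, and a saturated copy of the local
function is added to the cube of the first one. The smallness of $D$ is needed
in this last step. The iISS property is obtained independently, from LaSalle's
principle and the characterization of iISS by zero-output dissipativity.

In \eqref{eq:W}, the coefficient of the unfavorable term $y_2^2$ in $Q$ is at
most $2\rho$, and the restoring force contributes exactly $\rho^3$, see
\eqref{eq:g}. Thus $Q$ is bounded below by the same cubic form in $(\rho,|y_2|)$
everywhere. No second function, partition or joining step is needed, and both
parts of strong iISS follow from \eqref{eq:key} by scalar comparison, without an
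invariance principle or a converse Lyapunov theorem.

\section{Conclusions}
\label{sec:concl}

The strong iISS theorem of \cite{RE2} was proved with the single Lyapunov
function \eqref{eq:W}. The gain condition was relaxed to $\gamma>6D$, the
$\mu$-dependent smallness assumption on $D$ was removed, and both regularization
schemes were covered by the same calculation. The range $D<\gamma\le6D$ is not
addressed by this argument.

\end{document}
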